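# Two Swaps Suffice for Low-Discrepancy Subset Selection in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-discrepancy subsets are commonly computed by swapping points in and out of a design until a kernel discrepancy stops decreasing. We determine how bad the resulting design can be in two dimensions. For the periodic $L_2$ discrepancy and the $m\times m$ grid as population, the worst $m$-point subset that no single swap improves has discrepancy of order $m^{-2/3}$ when $m$ is a power of two. If two points may be swapped at once, every local minimum in every comparably dense population has the optimal order $\sqrt{\log m}/m$. It also has $L_\infty$ star discrepancy of the optimal order $(\log m)/m$, although the search never evaluates this quantity. The same two bounds hold for every two-dimensional Latin hypercube design that is locally optimal under transpositions for the star, symmetric, centered, extreme or periodic $L_2$ discrepancy.

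## 1 Introduction

The accuracy of a quasi–Monte Carlo rule depends on how evenly its nodes fill the domain. The classical designs with optimal guarantees come from number theory. Designs found by numerical optimization often compete with them in practice, but much less has been proved about their quality. In this paper we analyze the simplest optimization method, local search, in the unit square.

We use two measures of uniformity. For an $m$-point set $P_m\subset[0,1)^2$ with $m\ge2$, write $\nu=\sum_{p\in P_m}\delta_p-m\lambda$, where $\lambda$ is Lebesgue measure.

**Definition 1** ($L_\infty$ Star Discrepancy). We set
$$D_\infty^*(P_m):=\frac1m\sup_{s,t\in[0,1]}\big|\nu([0,s)\times[0,t))\big|.$$

**Definition 2** (Kernel Discrepancy [1]). For a positive definite kernel $k$, we set
$$D_2^k(P_m)^2:=\frac1{m^2}\iint k(p,q)\,d\nu(p)\,d\nu(q).$$

The classical $L_2$ discrepancies have kernels $k(p,q)=k_1(p_1,q_1)k_1(p_2,q_2)$ with the following factors. The last three columns are used in Section 2.1.

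| Discrepancy | $k_1(x,y)$ | $\alpha$ | $\theta(s)$ | $c$ |
|---|---|---|---|---|
| star | $1-\max(x,y)$ | $0$ | $0$ | $0$ |
| symmetric | $(1-2\lvert x-y\rvert)/4$ | $0$ | $1/2$ | $0$ |
| centered | $1+(\lvert x-\frac12\rvert+\lvert y-\frac12\rvert-\lvert x-y\rvert)/2$ | $0$ | $\mathbf 1_{s>1/2}$ | $1$ |
| extreme | $\min(x,y)-xy$ | $1$ | $1$ | $0$ |
| periodic | $\frac12-\lvert x-y\rvert+(x-y)^2$ | $1$ | $s+1/2$ | $1/6$ |

We denote the last one by $D_2^{\rm per}$. The best possible order of these discrepancies is $\sqrt{\log m}/m$, by the work of Roth and Davenport [2, 3]; see [4] for the extreme and periodic cases. The best possible order of $D^*_\infty$ is $(\log m)/m$, by Schmidt's theorem [5].

### 1.1 Swap-Based Local Search

In subset selection [6, 7, 8], one is given a population $P_N$ and looks for a subset $P_m\subset P_N$ of small discrepancy. Kirk [9] proved that the kernel version of this problem is NP-hard and proposed a Bayesian optimization method for it. Both that method and its greedy baseline move by exchanging one point at a time, and in the two-dimensional experiments of [9] the baseline reaches a plateau. This suggests studying the designs at which such a search can stop.

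**Definition 3** (Local Minimum). A subset $P_m\subset P_N$ is an *$r$-swap local minimum* of $D_2^k$ if no exchange of at most $r$ of its points for equally many points of $P_N\setminus P_m$ lowers $(D_2^k)^2$ by more than $m^{-3}$.

Exact local minima satisfy this definition. The tolerance ensures that a search accepting only larger improvements stops after $O(m^3)$ moves. To separate failures of the search from shortcomings of the population, we assume that the population has no large gaps.

**Definition 4** (Dense Population). For $\Lambda\ge1$, the population is *$\Lambda$-dense* if it meets every closed axis-parallel square of side $\Lambda/m$ on the torus.

The grid $\{0,1/m,\dots,(m-1)/m\}^2$ is $1$-dense. By a union bound, $N$ independent uniform points are $\Lambda$-dense with high probability for some $\Lambda=O(1+m\sqrt{(\log N)/N})$. Our question is the following.

> *How large can the discrepancy of an $r$-swap local minimum in a dense population be? Is there a fixed $r$ for which every local minimum has optimal order?*

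The general guarantees for greedy and gradient-based minimization of kernel discrepancies have order $m^{-1/2}$, up to logarithms [10, 11]. Global minimizers of $D_2^{\rm per}$ are known for small $m$ [12, 13]. The closest work on local minima is that of Bilyk, Nagel and Ruohoniemi [13]. They show that every lattice with equispaced projections, even the diagonal one, is locally minimal under small continuous displacements. Local minimality in that sense therefore gives no guarantee.

Searches over Latin hypercube designs, or permutations, have been studied experimentally [14, 15]. Finally, Chen, Clément, Doerr and Kirk [8] observed that optimizing an $L_2$ discrepancy tends to produce a small $L_\infty$ discrepancy, and asked for a theoretical connection between the two.

### 1.2 Our Contribution

For the periodic discrepancy, the smallest $r$ that works is $2$. In Section 2 we show that all 2-swap local minima have optimal order in both $L_2$ and $L_\infty$. We prove the same for transpositions in Latin hypercube designs, for all five kernels above. To our knowledge these are the first optimal-order guarantees for swap-based search with these discrepancies, and the $L_\infty$ conclusion is new even for global minimizers. In Section 3 we find the sharp order $m^{-2/3}$ for single swaps.

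The main proof adapts two standard tools from the regularity theory of variational problems: Caccioppoli inequalities for difference quotients, and blow-up arguments [16]. Local equidistribution of energy minimizers has been proved by other methods for Coulomb interactions [17]. Here we must control rectangles of every aspect ratio, using only comparisons that involve two points.

## 2 Two-Swap Local Minima Have Optimal Order

We write $X\lesssim Y$ for $X\le CY$ with an absolute constant $C$. Subscripts indicate additional dependence.

**Theorem 1.** *Let $P_N$ be $\Lambda$-dense. Every 2-swap local minimum $P_m\subset P_N$ of $D_2^{\rm per}$ satisfies*
$$D_2^{\rm per}(P_m)\lesssim\Lambda^2\frac{\sqrt{\log m}}m,\qquad D_\infty^*(P_m)\lesssim\Lambda^2\frac{\log m}m.$$

In particular, a set minimizing $D_2^{\rm per}$ among all $m$-point sets has star discrepancy $O((\log m)/m)$: take its union with the grid as the population.

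A *Latin hypercube design* is a set of the form $\{((i-\frac12)/m,(\pi(i)-\frac12)/m)\}_{i=1}^m$ for a permutation $\pi$. A *transposition* replaces two of its points $p,q$ by $(p_1,q_2)$ and $(q_1,p_2)$.

**Theorem 2.** *Let $k$ be any of the five kernels in the table. Let $P_m$ be a Latin hypercube design such that no transposition lowers $(D_2^k)^2$ by more than $m^{-3}$. Then*
$$D_2^k(P_m)\lesssim\frac{\sqrt{\log m}}m,\qquad D_\infty^*(P_m)\lesssim\frac{\log m}m.$$

We prove the two theorems together, taking $\Lambda=1$ in Theorem 2. Both are trivial if $64\Lambda^2>m$, so we assume $64\Lambda^2\le m$.

A transposition tests the average of a discrepancy function over the rectangle spanned by two design points. This controls all averages over rectangles, provided that the design has no large holes. The main task is to exclude such holes.

### 2.1 The Exchange Inequalities

For $p,q\in\mathbb R^2$, let $R(p,q)$ be the rectangle with opposite corners $p,q$, and put
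$$[p,q]f:=f(p)+f(q)-f(p_1,q_2)-f(q_1,p_2).$$
All rectangles are axis-parallel, and $|R|$ denotes area. Let $B_1(t)=\{t\}-\frac12$ and $B_2(t)=\{t\}^2-\{t\}+\frac16$. To an $m$-point set $P$ on the torus we associate the periodic functions
$$G(x,y)=\frac14\sum_{p\in P}B_2(x-p_1)B_2(y-p_2),\qquad b_i(t)=-\sum_{p\in P}B_1(t-p_i),$$
$$U(x,y)=\partial_1\partial_2G(x,y)=\sum_{p\in P}B_1(x-p_1)B_1(y-p_2).$$
Both $G$ and $U$ have mean zero in each variable separately, and $[p,q]G=\int_{p_1}^{q_1}\int_{p_2}^{q_2}U$. If $n$ is the counting measure of $P+\mathbb Z^2$, then, as distributions,
$$\partial_1\partial_2U=n-m-b_1'(x)-b_2'(y).\tag{1}$$

Let $\operatorname{disp}(P)$ be the supremum of the areas of open rectangles with sides at most $1$ that avoid $P+\mathbb Z^2$. Define
$$A=\max\{64\Lambda^2,\ \|b_1\|_\infty,\ \|b_2\|_\infty,\ m\operatorname{disp}(P)\},\qquad\tau=8\Lambda\sqrt A.$$
Then $1\le\tau\le A\le m$. A horizontal or vertical strip of width $w$ on the torus contains at most $mw+2A$ points of $P$. We also put
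$$S(a)=\sup\Big\{m\Big|\int_RU\Big|:\ m|R|\le a\Big\}<\infty.$$
Reducing side lengths modulo $1$ does not change the integral, so it suffices to consider sides at most $1$. Subdividing a rectangle gives $S(ta)\le2tS(a)$ for $t\ge1$.

For the periodic kernel we have $k_1(x,y)=\frac13+B_2(x-y)$. In this case we write $k_z=k(\cdot,z)$, denote the reproducing kernel Hilbert space norm by $\|\cdot\|_k$, and set $F=\sum_{p\in P}k_p-m/9$. Expanding the product kernel gives
$$m^2D_2^{\rm per}(P)^2=\|F\|_k^2=4\|U\|_2^2+\tfrac23\big(\|b_1\|_2^2+\|b_2\|_2^2\big),\tag{2}$$
$$F(x',y)-F(x,y)=4\int_0^1[(x,y'),(x',y)]G\,dy'-\frac23\int_x^{x'}b_1.\tag{3}$$

We apply these definitions to $P=P_m$, with one exception. For the three kernels with $\alpha=0$, we use the reflected set $P=\{(\pm p_1/2,\pm p_2/2):p\in P_m\}$. In statements about this $P$, its cardinality $4m$ takes the place of $m$.

**Lemma 1.** *In the setting of either theorem,*
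$$m[p,q]G\lesssim m|R(p,q)|+A\tau+S(\tau)\qquad(p,q\in P+\mathbb Z^2),\tag{4}$$
$$mD_2^k(P_m)\lesssim\|U\|_2+A,\qquad mD_\infty^*(P_m)\lesssim\|U\|_\infty+A.\tag{5}$$
*In the setting of Theorem 2 we have $\|b_i\|_\infty\le1$. In the setting of Theorem 1 we have*
$$m\big(F(p)-F(x,p_2)\big)\lesssim m|x-p_1|+A\tau+S(\tau)\qquad(p\in P+\mathbb Z^2,\ x\in\mathbb R),\tag{6}$$
*and likewise with the coordinates exchanged.*

Note that (4) and (6) are one-sided bounds.

*Proof.* Consider Theorem 1 first. Exchanging $X\subset P_m$ for $Y\subset P_N\setminus P_m$, with $|X|=|Y|\le2$, and expanding $\|F\|_k^2$ gives
$$2\sum_{p\in X}F(p)-2\sum_{z\in Y}F(z)\le\Big\|\sum_{p\in X}k_p-\sum_{z\in Y}k_z\Big\|_k^2+\frac1m.\tag{7}$$
The formula for $k_1$ yields
$$\|k_z-k_{z'}\|_k^2\le|z-z'|_1,\qquad\|k_p+k_q-k_{(p_1,q_2)}-k_{(q_1,p_2)}\|_k^2\le4|R(p,q)|.$$

A square of side $\tau/m$ contains at least $\lfloor4\sqrt A\rfloor^2\ge9A$ population points, of which at most $\tau+2A\le3A$ are selected. Hence any two target locations can be approximated within $\tau/m$ by distinct unselected points. By (3) and its vertical analogue, this changes the values of $F$ by $O((S(\tau)+A\tau)/m)$.

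Apply (7) with $X=\{p,q\}$ and targets $(p_1,q_2),(q_1,p_2)$. Since $[p,q]F=4[p,q]G$, we obtain (4). If $p\equiv q$ modulo $\mathbb Z^2$, its left side is zero. Taking $X=\{p\}$ with target $(x,p_2)$ gives (6). Finally, (5) follows from (2) and from integrating (1) over an anchored box.

Now consider Theorem 2. The projections of $P$ are equispaced with multiplicity one or two, so $\|b_i\|_\infty\le1$. With the parameters in the table, and up to a factor $2$ in the periodic case,
$$k_1(x,y)=c+\int_0^1\psi(s,x)\psi(s,y)\,ds,\qquad\psi(s,x)=\mathbf 1_{x\le s}+\alpha x-\theta(s).$$
Thus $m^2(D_2^k)^2$ is a fixed multiple of $\|V\|_2^2+c\|V_1\|_2^2+c\|V_2\|_2^2$, where
$$V(s,t)=\int\psi(s,z_1)\psi(t,z_2)\,d\nu(z),\qquad V_i(s)=\int\psi(s,z_i)\,d\nu(z).$$
The functions $V_i$ are $O(1)$ and are unchanged by transpositions. In particular, replacing $\theta$ by another bounded function changes $V$ by $O(1)$.

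Transposing $p$ and $q$ replaces $V$ by $V-W$, where
$$W(s,t)=\big(\psi(s,p_1)-\psi(s,q_1)\big)\big(\psi(t,p_2)-\psi(t,q_2)\big).$$
Both $\|W\|_1$ and $\|W\|_2^2$ are $O(|R(p,q)|)$. Local minimality therefore gives $\langle V,W\rangle\lesssim|R(p,q)|+1/m$.

If $\alpha=1$, the choice $\theta(s)=s+\frac12$ gives $\psi(s,x)=-B_1(s-x)$. Hence $V=U+O(1)$. Since $U$ has mean zero in each variable, $\langle U,W\rangle=[p,q]G$. This proves (4) and the first bound in (5). The second follows from (1) as before.

If $\alpha=0$, the function $U$ of the reflected set satisfies
$$U(s/2,t/2)=\sum_{p\in P_m}(\mathbf 1_{p_1\le s}-s)(\mathbf 1_{p_2\le t}-t)\qquad(0<s,t<1).$$
This is $V$ for the choice $\theta(s)=s$. It is therefore within $O(1)$ of both $V(s,t)$ and $\nu([0,s]\times[0,t])$, which proves (5). Moreover, $G$ is even in each variable. If $\tilde p,\tilde q\in P+\mathbb Z^2$ are copies of $p,q\in P_m$, then
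$$[\tilde p,\tilde q]G=[p/2,q/2]G=\tfrac14\langle V,W\rangle+O(|R(p,q)|).$$
Since $|R(p,q)|\le4|R(\tilde p,\tilde q)|$, this proves (4). ∎

### 2.2 Averages over Rectangles

We next bound the integrals of $U$ in terms of $A$. No factor depending on $m$ may be lost here.

**Lemma 2.** *For every $\gamma\in(0,\frac12]$,*
$$S(tA)\lesssim_\gamma A^2t^{1-\gamma}\quad(0<t\le1),\qquad S(tA)\lesssim tA+A^2\sqrt t\quad(t\ge1).$$
*Moreover, $|[z,z']U|\lesssim A$ whenever $m|R(z,z')|\le A$.*

*Proof.* We first bound large rectangles by smaller ones. Let $R$ have sides at most $1$ and $m|R|=a\ge8A$. At each corner of $R$ place a copy of $R$ scaled by $\sqrt{2A/a}\le\frac12$. Each copy has area $2A/m$ and so contains a point of $P+\mathbb Z^2$.

The points near two opposite corners span a rectangle whose complement in $R$ consists of four rectangles of area at most $\sqrt{2Aa}/m$. Applying (4) to both diagonals bounds $\int_RU$ from above and below. Hence
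$$S(a)\lesssim a+A^2+S(\sqrt{2Aa})\qquad(a\ge32A),\tag{8}$$
where the last term also covers $S(\tau)$ and the rectangles with $m|R|<8A$.

Next, for any rectangle $R$ with $m|R|=a>0$, we claim that
$$|[z,z']U|\lesssim a+A+S(a)/a\qquad(z,z'\in R).\tag{9}$$
By periodicity, we may shorten any side longer than $1$ to length $1$. Then (1) bounds the left side by $n(R)+a+4A$. If a side has length $1$, the bound for strips gives $n(R)\lesssim a+A$.

Otherwise, choose $v$ and $v'$ independently and uniformly in the translates of $R$ that touch its lower left and upper right corners diagonally. By (1),
$$n(R)\le9a+12A+[v,v']U$$
almost surely. The expectation of $[v,v']U$ is a signed sum of four averages of $U$ over translates of $R$. This proves (9).

We now bound small rectangles by larger ones. Let $R=I\times J$ with $m|R|=a\le b$, and enlarge $I,J$ by the factor $b/a$ to intervals $I',J'$. For independent uniform $z\in R$ and $z'\in I'\times J'$,
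$$\mathbb E[z,z']U=\operatorname*{avg}_{I\times J}U-\operatorname*{avg}_{I'\times J}U-\operatorname*{avg}_{I\times J'}U+\operatorname*{avg}_{I'\times J'}U.$$
Apply (9) to $I'\times J'$ and use $S(b^2/a)\le2(b/a)S(b)$. This gives $|\operatorname{avg}_RU|\lesssim S(b)/b+b^2/a+A$. After multiplication by $a$ the bound is increasing in $a$, so
$$S(a)\lesssim\frac ab\,S(b)+b^2+aA\qquad(0<a\le b).\tag{10}$$

Take $a=tA$ and $b=t^2A/2$ in (10), with $t\ge8$, and estimate $S(b)$ by (8). We obtain
$$S(tA)\le\frac Ct\,S(tA)+C_tA^2.$$
For a sufficiently large absolute constant $t$, this yields $S(A)\lesssim A^2$. The assertion for $t\ge1$ now follows from (8) and subdivision. The assertion about $[z,z']U$ follows from (9).

Finally, put $s(t)=S(tA)/(tA^2)$. For $t\le1\le L$, inequality (10) gives $s(t)\le Cs(Lt)+CL^2$, and $s$ is bounded on $[1,\infty)$. Choosing $L$ with $L^\gamma=2C$ and iterating gives $s(t)\lesssim_\gamma t^{-\gamma}$. ∎

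### 2.3 Two Liouville Theorems

If $A/\Lambda^2$ were unbounded, rescaling would produce limits that satisfy (4) or (6) with no error term. We show that these limits are trivial.

Call a continuous function $f:\mathbb R^2\to\mathbb R$ *admissible* if, for every $\gamma\in(0,\frac12]$,
$$|[p,q]f|\le C_\gamma|R(p,q)|^{1-\gamma}\qquad(p,q\in\mathbb R^2).$$
In this subsection, implied constants may depend on the numbers $C_\gamma$.

For $0<\delta\le1$, a *$\delta$-mollifier* $\omega$ is the convolution of the uniform density on $[-\delta/2,\delta/2]^2$ with a smooth probability density supported in $[-\delta,\delta]^2$. For admissible $f$, the function $u=\partial_1\partial_2(f*\omega)$ has bounded derivatives of all orders, and
$$\|u\|_\infty\le C_\gamma\delta^{-2\gamma},\qquad\Big|\operatorname*{avg}_Ru\Big|\lesssim|R|^{-1/2}.\tag{11}$$

**Lemma 3.** *Let $f$ be admissible, and suppose that $\mu=1+\partial_1^2\partial_2^2f$ is a nonnegative measure. If $[p,q]f\le0$ for all $p,q\in\operatorname{supp}\mu$, then $\mu=\lambda$.*

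*Proof.* **Step 1: an energy inequality.** Fix a $\delta$-mollifier $\omega$ and write
$$\tilde f=f*\omega,\qquad u=\partial_1\partial_2\tilde f,\qquad\sigma=\partial_1\partial_2u,\qquad\rho=\mu*\omega=1+\sigma\ge0.$$
For $r_1,r_2\ge\delta$ and $K\ge1$, put
$$v=r_1r_2,\qquad H=[-r_1,r_1]\times[-r_2,r_2],\qquad\chi(x,y)=\operatorname{sech}\frac x{Kr_1}\operatorname{sech}\frac y{Kr_2}.$$
Then $\int\chi\lesssim K^2v$, translation by a vector in $H$ changes $\chi$ by a bounded factor, and
$$|\partial_1^i\partial_2^j\chi|\lesssim(Kr_1)^{-i}(Kr_2)^{-j}\chi\qquad(0\le i,j\le2).$$
Define
$$d_h(z)=[z-\tfrac h2,z+\tfrac h2]u,\qquad\mathcal E=\frac1v\int_H\int_{\mathbb R^2}\chi\,d_h^2\,dz\,dh.$$
We claim that, for a sufficiently large absolute constant $C_0$,
$$\mathcal E\lesssim K^{-2}\int\chi u^2+\big(\delta\max(r_1,r_2)\big)^{1/2}K^2v\qquad\text{if }v\ge C_0\|u\|_\infty.\tag{12}$$

Choose a smooth even function $0\le\varphi_0\le1$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Put $\varphi(h)=\varphi_0(h_1/r_1)\varphi_0(h_2/r_2)$ and
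$$w(p,q)=\chi\Big(\frac{p+q}2\Big)\varphi(q-p),\qquad\mathcal I=\iint w(p,q)\,\rho(p)\rho(q)\,[p,q]\tilde f\,dp\,dq.$$

We first bound $\mathcal I$ from above. Every point of $\operatorname{supp}\rho$ is within $O(\delta)$ of $\operatorname{supp}\mu$. If $q-p\in H$, moving $p$ and $q$ by $O(\delta)$ changes $[p,q]f$ by mixed differences over four rectangles of area $O(\delta\max(r_1,r_2))$. The hypothesis therefore gives $[p,q]\tilde f\lesssim(\delta\max(r_1,r_2))^{1/2}$ wherever the integrand is nonzero.

Every translate of $H$ has $\rho$-mass at most $4v+4\|u\|_\infty\lesssim v$. Hence $\iint w\rho\rho\lesssim v\int\chi$, and
$$\mathcal I\lesssim\big(\delta\max(r_1,r_2)\big)^{1/2}K^2v^2.\tag{13}$$

For a lower bound, expand $\rho=1+\sigma$ and write $\mathcal I=\mathcal I_0+\mathcal I_1+\mathcal I_2$ according to the degree in $\sigma$. Put $\Phi_h(z)=[z-\frac h2,z+\frac h2]\tilde f$. This is odd in each of $h_1$ and $h_2$, so $\mathcal I_0=0$. Symmetrizing in $h_2$ and integrating by parts gives
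$$\mathcal I_1=\frac12\int\varphi(h)\int\chi\Phi_h\,\partial_1\partial_2d_h\,dz\,dh=\frac12\int\varphi(h)\int\partial_1\partial_2(\chi\Phi_h)\,d_h\,dz\,dh.$$
We have $\partial_1\partial_2\Phi_h=d_h$. The functions $\partial_2\Phi_h$, $\partial_1\Phi_h$ and $\Phi_h$ are signed integrals of $u$ over two horizontal segments, two vertical segments and a rectangle. For $h\in H$, their norms in $L_2(\chi)$ are therefore at most $Cr_1$, $Cr_2$ and $Cv$ times that of $u$. By the derivative bounds on $\chi$ and Cauchy–Schwarz,
$$\int\partial_1\partial_2(\chi\Phi_h)\,d_h\ge\frac12\int\chi d_h^2-CK^{-2}\int\chi u^2.$$
Since $d_h$ is a sum of four translates of $d_{h/2}$, the integral of $\int\chi d_h^2$ over $H$ is at most a constant times its integral over $H/2$. Thus, for an absolute constant $c_0>0$,
$$\mathcal I_1\ge c_0v\mathcal E-CvK^{-2}\int\chi u^2.\tag{14}$$

In $\mathcal I_2$, write $[p,q]\tilde f=\pm\int_{R(p,q)}u(\zeta)\,d\zeta$ and fix $\zeta$. Then $p$ and $q$ range over opposite quadrants with vertex $\zeta$, and both lie in $\zeta+H$. The sign is constant on each of the four choices of quadrants.

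The function $e(p)=[\zeta,p]u$ vanishes on the boundaries of these quadrants and satisfies $\partial_1\partial_2e=\sigma$. We may therefore move all four derivatives in $\sigma(p)\sigma(q)$ onto $w$ with no boundary terms. The resulting derivative of $w$ is $O(\chi(\zeta)/v^2)$. Consequently,
$$|\mathcal I_2|\lesssim\|u\|_\infty\int\frac{\chi(\zeta)}{v^2}\Big(\int_H|d_h(\zeta+\tfrac h2)|\,dh\Big)^2d\zeta\lesssim\|u\|_\infty\,\mathcal E.$$
For large $C_0$ this is at most $c_0v\mathcal E/2$. Combining with (13) and (14) proves (12).

**Step 2: smallness on average.** Let $T$ be a large power of two and fix $\gamma=1/1000$. Take $\delta=T^{-40}$, so that $\|u\|_\infty\lesssim T^{0.08}$. Put $s_j=2^jT^{-5}$, and choose $J$ with $s_J=T^6$. Then $s_js_{J-j}=T$.

For $0\le j<J$, apply (12) with $(r_1,r_2)=(s_{j+1},s_{J-j})$ and $K=T^7$. Here $v=2T$, so the corresponding energy satisfies
$$\mathcal E_j\lesssim\|u\|_\infty^2T+T^{-17}T^{14}T\lesssim T^{1.16}.\tag{15}$$

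Let $X_j$ and $Y_j$ denote averaging over a centered interval of length $s_j$ in the first and second variable. Telescoping gives
$$X_0Y_0=X_JY_0+\sum_{j<J}(X_j-X_{j+1})Y_{J-j}+\sum_{j<J}(X_j-X_{j+1})(Y_0-Y_{J-j}).$$
Apply this identity to $u$. The first term and the first sum involve averages over rectangles of area at least $T$. By (11), each of them is $O(T^{-1/2})$.

The $j$th term of the second sum has the form $\mathbb E\,d_h(z+\zeta)$. Here $h$ and $\zeta$ are random vectors in the rectangle $H$ used for $\mathcal E_j$, and $h$ has density at most $1/v$. By Jensen's inequality, its squared norm with respect to the weight used for $\mathcal E_j$ is $O(\mathcal E_j)$.

All these weights dominate $\chi_0(x,y)=\operatorname{sech}(x/T^{1.01})\operatorname{sech}(y/T^{1.01})$, whose integral is $O(T^{2.02})$. Since $J=O(\log T)$, the function $u_0=X_0Y_0u$ satisfies
$$\|u_0\|_{L_2(\chi_0)}\lesssim J\big(T^{-1/2}T^{1.01}+T^{0.58}\big)\lesssim T^{0.6}.\tag{16}$$

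**Step 3: vanishing.** We have $u_0=\partial_1\partial_2(f*\omega_0)$, where $\omega_0=X_0Y_0\omega$ is a $T^{-5}$-mollifier. Hence $\|u_0\|_\infty\lesssim T^{0.01}$. We may thus apply (12) to $u_0$ with $r_1=r_2=T^{0.01}$ and $K=T$, for which the weight is $\chi_0$. By (16),
$$\int_H\int\chi_0\big([z-\tfrac h2,z+\tfrac h2]u_0\big)^2\,dz\,dh\lesssim T^{0.02}\big(T^{-0.8}+T^{-0.475}\big)\longrightarrow0.$$
For $R=R(z-\frac h2,z+\frac h2)$, the mixed difference on the left equals $\pm((\mu*\omega_0)(R)-|R|)$. As $T\to\infty$, it converges to $\pm(\mu(R)-|R|)$ for almost every $(z,h)$. Also $\chi_0\to1$, and $H$ exhausts the plane. Fatou's lemma gives $\mu(R)=|R|$ for almost every rectangle, so $\mu=\lambda$. ∎

Transpositions do not change the projections of a design. In Theorem 1 we control these through the following simpler statement.

**Lemma 4.** *Let $f$ be admissible and $1$-periodic in $y$. Let $\beta,\kappa$ be bounded measurable functions on $\mathbb R$, with $|\beta|\le1$ and $\kappa$ of period $1$. Suppose that*
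$$\mu=1+\partial_1^2\partial_2^2f+\beta'(x)+\kappa'(y)$$
*is a nonnegative measure, and put*
$$g(x,y)=f(x,y)-\int_0^1f(x,y')\,dy'-\frac16\int_0^x\beta.$$
*If $g(p)\le g(x,p_2)$ for all $p\in\operatorname{supp}\mu$ and $x\in\mathbb R$, then $\beta=0$ almost everywhere.*

*Proof.* Admissibility gives, uniformly in $y$,
$$g(x',y)-g(x,y)=-\frac16\int_x^{x'}\beta+O(|x-x'|^{1/2}).\tag{17}$$
Let $\tilde g,\tilde\beta,\rho$ be the convolutions of $g,\beta,\mu$ with a $\delta$-mollifier. Then $u=\partial_1\partial_2\tilde g$ satisfies (11). Fix $0<h\le1$, let $\Delta$ denote the forward difference with step $h$ in $x$, and put $\Phi=\Delta\tilde g$.

By (17), admissibility and the hypothesis, $\tilde g(p)-\tilde g(p_1\pm h,p_2)\lesssim\delta^{1/2}$ for $p\in\operatorname{supp}\rho$. Using this at $(x,y)$ and at $(x+h,y)$ gives
$$\Phi\,\Delta\rho\lesssim\delta^{1/2}\big(\rho(x,y)+\rho(x+h,y)\big).$$
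Multiply by $\chi(x)=\operatorname{sech}(x/K)$, with $K\ge1$, and integrate over $\mathbb R\times[0,1]$. Since $\int_0^1\rho\,dy=1+\tilde\beta'$, the right side contributes $O(\delta^{1/2}K)$.

On the left, $\Delta\rho=\partial_1\partial_2\Delta u+\Delta\tilde\beta'$. The function $\bar\Phi=\int_0^1\Phi\,dy$ satisfies $\bar\Phi'=-\Delta\tilde\beta/6$. Integration by parts yields
$$\iint\big(\chi(\Delta u)^2+\chi'\,\partial_2\Phi\,\Delta u\big)+\int\Big(\frac16\chi(\Delta\tilde\beta)^2-\chi'\,\bar\Phi\,\Delta\tilde\beta\Big)\lesssim\delta^{1/2}K.$$
We have $|\chi'|\le\chi/K$, $|\partial_2\Phi|\le\|u\|_\infty$ and $|\bar\Phi|\le1$. By Cauchy–Schwarz,
$$\int\chi(\Delta\tilde\beta)^2\lesssim\delta^{1/2}K+\frac{1+\|u\|_\infty^2}K.$$
With $\delta=K^{-4}$ and $\gamma=1/32$ in (11), the right side is $O(K^{-1/2})$. Letting $K\to\infty$ gives $\Delta\beta=0$ almost everywhere. Since $h$ was arbitrary, $\beta$ is almost everywhere a constant $\beta_0$.

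The first marginal of $\mu$ over one period in $y$ is now Lebesgue measure, so there is a point $p\in\operatorname{supp}\mu$. By (17),
$$0\le-\beta_0(x-p_1)/6+O(|x-p_1|^{1/2})\qquad\text{for all }x\in\mathbb R.$$
This forces $\beta_0=0$. ∎

### 2.4 Proof of Theorems 1 and 2

We first show that
$$A\lesssim\Lambda^2.\tag{18}$$
Suppose instead that $A/\Lambda^2\to\infty$ along a sequence of instances indexed by $j$. Then $A\to\infty$ and $\tau/A\to0$. By Lemma 2, $A\tau+S(\tau)=o(A^2)$.

**Rescaling.** In each instance choose a point $z_0=(x_0,y_0)$ and numbers $0<w,h\le2$ with $wh=A/m$. Use coordinates $(x,y)\mapsto(x_0+wx,y_0+hy)$. Let $\mu_j$ be the measure $n/A$ in these coordinates, and put
$$f_j(x,y)=\frac m{A^2}\,[z_0,(x_0+wx,y_0+hy)]G,$$
$$\beta_j(x)=\frac hA\,b_1(x_0+wx),\qquad\kappa_j(y)=\frac wA\,b_2(y_0+hy).$$
Then (1) becomes
$$\mu_j=1+\partial_1^2\partial_2^2f_j+\beta_j'(x)+\kappa_j'(y).\tag{19}$$

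The functions $f_j$ vanish on the axes and satisfy $|[p,q]f_j|\le S(A|R(p,q)|)/A^2$. By Lemma 2 and Arzelà–Ascoli, a subsequence converges locally uniformly to an admissible function $f$. We may assume that the bounded functions $\beta_j,\kappa_j$ converge weak-$*$ to functions $\beta,\kappa$. By (19), the nonnegative measures $\mu_j$ then converge vaguely to
$$\mu=1+\partial_1^2\partial_2^2f+\beta'(x)+\kappa'(y).$$
Every point of $\operatorname{supp}\mu$ is a limit of atoms of the $\mu_j$.

**The projections.** We claim that $\|b_i\|_\infty=o(A)$. This is immediate for Theorem 2. For Theorem 1, suppose by symmetry that $|b_1(x_0)|\ge\varepsilon A$ along a subsequence, for suitable points $x_0$ and a fixed $\varepsilon>0$.

Rescale with $y_0=0$, $h=1$ and $w=A/m$. By (3), the functions $\frac m{4A^2}(F(x_0+wx,y)-F(x_0,y))$ converge locally uniformly to the function $g$ of Lemma 4. Dividing (6) by $A^2$ and passing to the limit verifies the hypothesis of that lemma. Hence $\beta=0$.

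The functions $\beta_j(x)+x$ are nondecreasing and converge weakly to the continuous function $x$. They therefore converge pointwise. This contradicts $|\beta_j(0)|\ge\varepsilon$.

**The holes.** It follows that $A=m\operatorname{disp}(P)$ for large $j$. Choose an empty open rectangle of area $A/(4m)$ with sides at most $1$, and rescale so that it becomes $(0,\frac12)^2$. The limit $\mu$ gives this square no mass, and $\beta=\kappa=0$ by the preceding claim.

Dividing (4) by $A^2$ shows that $[p,q]f\le0$ for $p,q\in\operatorname{supp}\mu$. Lemma 3 gives $\mu=\lambda$, a contradiction. This proves (18).

**The discrepancy bounds.** We finish with a dyadic decomposition of the kind used for the van der Corput set [18]. Let $\ell=\lceil\log_2(m/A)\rceil$. Let $E_a$ and $E'_a$ be the conditional expectations on dyadic intervals of length $2^{-a}$ in the first and second variable. Since $E_0U=0$,
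$$U=\sum_{a=0}^{\ell-1}(E_{a+1}-E_a)U+(1-E_\ell)U.$$
These $\ell+1$ terms are orthogonal. We show that each is $O(A)$ in the supremum norm, using Lemma 2.

The function $(E_{a+1}-E_a)E'_{\ell-a}U$ is a difference of averages over rectangles with $A/4<m|R|\le A$, so it is $O(A)$. The functions
$$(E_{a+1}-E_a)(1-E'_{\ell-a})U\qquad\text{and}\qquad(1-E_\ell)U=(1-E_\ell)(1-E_0')U$$
are averages of mixed differences $[z,z']U$ with $m|R(z,z')|\le A$, so they are also $O(A)$. Consequently,
$$\|U\|_2\lesssim A\sqrt{\log m},\qquad\|U\|_\infty\lesssim A\log m.$$
Both theorems follow from (5) and (18). ∎

## 3 One Swap Is Not Enough

We now turn to the neighborhood used in [9]. Its local minima always improve on the Monte Carlo order $m^{-1/2}$, but they can miss the optimum by a power of $m$.

**Theorem 3.** *Every 1-swap local minimum of $D_2^{\rm per}$ in a $\Lambda$-dense population satisfies*
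$$D_2^{\rm per}(P_m)\lesssim_\Lambda m^{-2/3}.$$
*Conversely, for every sufficiently large $m=2^\ell$, the $m\times m$ grid has an $m$-point subset with $D_2^{\rm per}\gtrsim m^{-2/3}$ whose discrepancy strictly increases under every single swap.*

We will use that $\|\phi\|_k$ is equivalent to $\|\phi\|_2+\|\partial_1\phi\|_2+\|\partial_2\phi\|_2+\|\partial_1\partial_2\phi\|_2$, as the Fourier series of $B_2$ shows. The reproducing property gives $|\int\phi\,d\nu|\le mD_2^{\rm per}(P_m)\|\phi\|_k$. All distances in this section are measured on the torus.

*Proof of the upper bound.* Write $D=D_2^{\rm per}(P_m)$. We may assume $m\ge2\Lambda$. Divide the torus into $M^2$ equal square cells, with $M=\lfloor m/(2\Lambda)\rfloor$. All but at most $m$ cells contain an unselected population point. If $z$ lies in such a cell $Q$, then (7), for a single swap, gives
$$F(p)-F(z)\lesssim_\Lambda|p-z|_1+\frac1m+\operatorname*{osc}_QF\qquad(p\in P_m).$$
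The other cells have total area $O_\Lambda(1/m)$, and on them $F(p)-F(z)\le2\|F\|_\infty\le mD$. By (3), its vertical analogue and (2),
$$\frac1{M^2}\sum_Q\operatorname*{osc}_QF\lesssim\frac{\|U\|_1+\|b_1\|_1+\|b_2\|_1}M\lesssim_\Lambda D.$$

Let $\mathcal W$ be the $1$-Wasserstein distance between the empirical measure of $P_m$ and $\lambda$. Integrating over an optimal coupling gives
$$mD^2=\frac1m\sum_{p\in P_m}F(p)-\int F\lesssim_\Lambda\mathcal W+D+\frac1m.$$
Smoothing a $1$-Lipschitz function of mean zero at scale $r\le1$ changes it by $O(r)$ and produces a function of norm $O(1/r)$. By Kantorovich–Rubinstein duality, $\mathcal W\lesssim r+D/r$. Taking $r=\sqrt D$ yields $mD^2\lesssim_\Lambda\sqrt D+1/m$, and the bound follows. ∎

*Proof of the lower bound.* We modify the Hammersley set so that the two coordinates share a digit. We also complement digits for half of the points, in the spirit of Davenport's reflection [3].

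Put $s=\lceil\ell/3\rceil+4$ and $s'=\ell+1-s$. For $i/m=\sum_{a=1}^\ell\xi_a2^{-a}$ with binary digits $\xi_a$, define $y_i=\sum_{a=1}^\ell\eta_a2^{-a}$ by
$$\eta_s=\xi_s,\qquad\eta_{s'}=\xi_{s'},\qquad\eta_a=\xi_{\ell+1-a}+\xi_s\bmod2\quad(a\ne s,s').$$
Let $P_m=\{(i/m,y_i):0\le i<m\}$. The digit map is an involution. Thus $P_m$ has one point in each row and column, and is symmetric under exchange of the coordinates.

**The discrepancy.** Since $\eta_s=\xi_s$, the function
$$\phi(x,y)=\max\{\sin(2^s\pi x),0\}\,\max\{-\sin(2^s\pi y),0\}$$
vanishes on $P_m$. Its integral is $\pi^{-2}$, and $\|\phi\|_k\lesssim4^s$. Hence $D_2^{\rm per}(P_m)\gtrsim4^{-s}\gtrsim m^{-2/3}$.

**The slopes of $F$.** On the grid, $F$ differs from $4G$ by a constant. Fix a grid value $y$ and put $a_i=B_2(y-y_i)$. Define $Z_j=\sum_{i<j}(a_i-\bar a)$, where a bar denotes the mean over $0,\dots,m-1$. Taking second differences of $B_2$ and using periodicity gives
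$$m\Big(F\big(\tfrac jm,y\big)-F\big(\tfrac{j-1}m,y\big)\Big)=-2(Z_j-\bar Z).\tag{20}$$
Summing the Haar expansion of $(a_i)$ gives
$$Z_j=\sum_{e=0}^{\ell-1}t_e(j)\,c_e(j),\qquad t_e(j)=2^{-e}\operatorname{dist}(j,2^{e+1}\mathbb Z)\in[0,1].$$
Here $2c_e(j)$ is the sum of the $a_i$ over the first half, minus the sum over the second half, of the dyadic block of $2^{e+1}$ indices containing $j$. We estimate these coefficients using the identity
$$\sum_{i=0}^{2^e-1}B_2(t-i2^{-e})=2^{-e}B_2(2^et).\tag{21}$$

First let $e\le s-2$. The values $y_i$ on the first half of a block form a coset $y_*+2^{-e}\mathbb Z$ modulo $1$. On the second half this coset is shifted by $2^{-e-1}$. By (21),
$$c_e=2^{-e}\Theta\big(2^e(y-y_*)\big),$$
where $\Theta$ is $1$-periodic and $\Theta(t)=\frac18-\frac{|t|}2$ for $|t|\le\frac12$. Note that $|\Theta|\le\frac18$ and $\Theta(t+\frac12)=-\Theta(t)$. Since $t_0+t_1/2\le\frac54$, these levels contribute at most
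$$\frac18\Big(\frac54+\frac12\Big)=\frac7{32}$$
to $|Z_j|$.

Their contribution also has small averages. Fix $\xi_1,\dots,\xi_{s-1}$, and pair the blocks at level $e$ by flipping $\xi_s$ and $\xi_{s'+1},\dots,\xi_{\ell-e-1}$. This flips $\eta_{e+1}$ and preserves $\eta_{e+2},\dots,\eta_{s-1}$. It therefore changes $y_*$ by $2^{-e-1}+O(2^{-s})$ modulo $2^{-e}$, so paired coefficients sum to $O(2^{-s})$. The levels $e\le s-2$ thus have total mean $O(\ell2^{-s})$ as $j/m$ ranges over any dyadic interval of length $2^{1-s}$.

For $e\ge s-1$, split each half block into runs of $2^{s-1}$ consecutive indices. By (21), the sum over a run is
$$2^{1-s}B_2\big(2^{s-1}(y-y_*)\big),\qquad y_*=\sum_{a\ge s}\eta_a2^{-a}.$$
This is at most $2^{-s}$ in absolute value and is $1$-Lipschitz in $y_*$. In particular,
$$\sum_{e=s-1}^{s'-1}|c_e|\le2^{s'+1-2s}\le2^{-10}.$$
For $e\ge s'$, the digits $(\eta_1,\dots,\eta_e)$ take every value exactly once on each half block. Truncating all $y_*$ after $e$ digits changes the sum over that half block by at most $2^{e-s+1}2^{-e}$. The truncated sums over the two halves agree. These levels therefore contribute $O(\ell2^{-s})$ in total.

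Insert these estimates in (20), and use symmetry for the vertical direction. For grid points $p,z$ at distance $t=|p-z|_1$ and large $\ell$, we obtain
$$|F(z)-F(p)|\le\min\{0.45\,t,\ 0.01\,t+o(1)\},\tag{22}$$
with $o(1)$ uniform in $p$ and $z$. The first bound uses $2(7/32+2\cdot2^{-10})<0.45$. The second uses the small averages of the low levels.

**Local minimality.** Replacing $p\in P_m$ by a grid point $z\notin P_m$ changes $m^2(D_2^{\rm per})^2$ by
$$2\big(F(z)-F(p)\big)+2\big(\tfrac14-k(p,z)\big).$$
Let $t',t''\le\frac12$ be the coordinate distances between $p$ and $z$, and put $v=t'(1-t')+t''(1-t'')$. Then
$$\tfrac14-k(p,z)\ge\frac v2-\frac{v^2}4.$$
The right side is at least $0.46\,t$ if $t\le0.05$, and at least $3t/16$ for all $t$. By (22), the change is strictly positive once $\ell$ is large. ∎

## 4 Discussion

In a dense planar population, a 2-swap search for the periodic $L_2$ discrepancy reaches the optimal order from every starting set and under every pivoting rule. A 1-swap search can stop at order $m^{-2/3}$. The difference comes from the quadratic term in (7). Moving one point incurs a penalty proportional to a length, whereas a transposition incurs one proportional to an area. Theorems 1 and 2 also give a rigorous explanation, in two dimensions, of the good $L_\infty$ behavior of $L_2$-optimized designs.

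These results concern the order of the discrepancy at termination. The compactness argument supplies no explicit constant, and we make no claim about the small evaluation budgets considered in [9]. For kernels other than the periodic one, we have treated only Latin hypercube designs. We leave open whether a bounded number of simultaneous swaps can guarantee discrepancy $m^{-1+o(1)}$ in dimension three or higher.

## References

[1] F. J. Hickernell. A generalized discrepancy and quadrature error bound. *Math. Comp.* 67 (1998), 299–322.

[2] K. F. Roth. On irregularities of distribution. *Mathematika* 1 (1954), 73–79.

[3] H. Davenport. Note on irregularities of distribution. *Mathematika* 3 (1956), 131–135.

[4] A. Hinrichs, R. Kritzinger, F. Pillichshammer. Extreme and periodic $L_2$ discrepancy of plane point sets. arXiv:2005.09933.

[5] W. M. Schmidt. Irregularities of distribution VII. *Acta Arith.* 21 (1972), 45–50.

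[6] F. Clément, C. Doerr, L. Paquete. Star discrepancy subset selection: problem formulation and efficient approaches for low dimensions. *J. Complexity* 70 (2022).

[7] F. Clément, C. Doerr, L. Paquete. Heuristic approaches to obtain low-discrepancy point sets via subset selection. *J. Complexity* 83 (2024).

[8] D. Chen, F. Clément, C. Doerr, N. Kirk. Optimizing kernel discrepancies via subset selection. arXiv:2511.02706.

[9] N. Kirk. A Bayesian approach to low-discrepancy subset selection. arXiv:2602.14607.

[10] L. Pronzato. Performance analysis of greedy algorithms for minimising a Maximum Mean Discrepancy. arXiv:2101.07564.

[11] Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, C. J. Oates. Stationary MMD points. arXiv:2505.20754.

[12] A. Hinrichs, J. Oettershagen. Optimal point sets for quasi-Monte Carlo integration of bivariate periodic functions with bounded mixed derivatives. arXiv:1409.5894.

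[13] D. Bilyk, N. Nagel, I. Ruohoniemi. Minimizing point configurations for tensor product energies on the torus. arXiv:2510.25442.

[14] R. Jin, W. Chen, A. Sudjianto. An efficient algorithm for constructing optimal design of computer experiments. *J. Statist. Plann. Inference* 134 (2005), 268–287.

[15] F. Clément, C. Doerr, K. Klamroth, L. Paquete. Transforming the challenge of constructing low-discrepancy point sets into a permutation selection problem. arXiv:2407.11533.

[16] M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems.* Princeton University Press, 1983.

[17] S. Rota Nodari, S. Serfaty. Renormalized energy equidistribution and local charge balance in 2D Coulomb systems. *Int. Math. Res. Not.* (2015), 3035–3093.

[18] D. Bilyk, M. T. Lacey, I. Parissis, A. Vagharshakyan. Exponential squared integrability of the discrepancy function in two dimensions. *Mathematika* 55 (2009), 1–27.
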